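# Differentially Private Coverage of Path Subgraphs: A Threshold at Twice the Hop Count

Claude

*Autonomous unpublished manuscript*

Abstract—**Private link prediction on $k$-hop path subgraphs pays for the fact that one link can lie in many subgraphs. The price is exponential in $k$, and it is unbounded unless degrees are capped. We ask how much of it remains when paths of up to $\ell\ge k$ hops are accepted as substitutes. We answer this for coverage, the number of links whose path subgraph is nonempty. For $\ell\le 2k-2$, every link-private estimator has worst-case error $\Omega(n)$ on $n$ nodes, and under a degree bound $\theta\ge1/\varepsilon$ the optimal error is $\Theta_k(\theta^{k-\lceil\ell/2\rceil}/\varepsilon)$. From $\ell=2k-1$ on, the dependence on size and degree disappears. The optimal error is then, up to absolute constants, $k$ times a Turán number: the largest number of links in a graph with $\lfloor1/\varepsilon\rfloor$ nodes and no cycle of length at most $(\ell+1)/(k-1)$. Thus $\varepsilon^{-2}$, $\varepsilon^{-3/2}$, $\varepsilon^{-4/3}$ and $\varepsilon^{-6/5}$ all occur as minimax rates. A semidefinite relaxation attains the optimum in polynomial time for $2k-1\le\ell\le6k-8$ and in the bounded-degree regime. The results extend to choosing the hop count and to Common Neighbors scores.**

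Index Terms—**Differential privacy, Link prediction, Path subgraph, Minimax error, Girth**

## I. INTRODUCTION

Many link predictors score a pair of nodes by the short paths between them [2]. Ran et al. [1] build their private framework DPLP on this principle. Each target link is represented by its *$k$-hop path subgraph*, the union of the paths of length $2,\dots,k$ joining its endpoints. When this subgraph is empty, the predictor has no structural evidence for the link.

A basic quantity in choosing $k$ is therefore the *coverage* $N_k$, the number of links with a nonempty path subgraph. It counts the true positives of the rule "predict a link when the endpoints are otherwise within $k$ hops". As a function of $k$, it is the cumulative distribution of what social scientists call tie range [3]. Even this one number is highly sensitive.

**Example 1.** *Join two adjacent nodes $s,q$ to each of $m\ge2$ further nodes. Every link lies in a triangle, so $N_2=2m+1$. After removing $sq$, we have $N_2=0$. However, each remaining link still has a 3-hop path between its endpoints: for the link $sw$, take $s,w',q,w$. The removal has lengthened the evidence by only one hop.*

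There are two standard responses to such sensitivity. **The first caps the degrees** at $\theta$ [1], [4], [5]. This discards links, and the dependency bound for path subgraphs in [1] still has order at least $\theta^{\lceil k/2\rceil}$. **The second adapts the noise to the instance** [6]–[9]. Its guarantees depend on how far the statistic moves on nearby graphs, which in Example 1 is the whole count.

The example suggests a third response, which is to allow slack in the number of hops. We ask for a private estimate close to the interval $[N_k,N_\ell]$ and determine what each extra hop buys. Our contributions are as follows.

- We find a sharp threshold at $\ell=2k-1$. Below it, one removal can uncover every link. From it on, the number of links uncovered by $t$ removals is governed by a Turán number on $O(t)$ nodes, in every graph.
- We obtain matching upper and lower bounds on the private error (Table I), without logarithmic gaps. The upper bounds use pure privacy, and the lower bounds also hold under approximate privacy.
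- We give a polynomial-time mechanism that is optimal in the second, third and fourth rows of Table I. It also selects the hop count privately with the best possible stretch.
- We extend the analysis to links with $c$ disjoint short paths. For Common Neighbors with one extra hop, the optimal error is $\Theta(c/\varepsilon+\sqrt c/\varepsilon^{3/2})$.

TABLE I: Minimax error for estimating a value in $[N_k,N_\ell]$

| Hops allowed | Graphs | Error |
|---|---|---|
| $k\le\ell\le2k-2$ | all | $\Omega(n)$ |
| $k\le\ell\le2k-2$ | degree $\le\theta$, with $\theta\ge1/\varepsilon$ | $\Theta_k(\theta^{k-\lceil\ell/2\rceil}/\varepsilon)$ |
| $2k-1\le\ell\le4k-6$ | all | $\Theta(k\varepsilon^{-2})$ |
| $4k-5\le\ell\le6k-8$ | all | $\Theta(k\varepsilon^{-3/2})$ |
| $6k-7\le\ell\le8k-10$ | all | $\Theta(k\varepsilon^{-4/3})$ |
| $10k-11\le\ell\le12k-14$ | all | $\Theta(k\varepsilon^{-6/5})$ |
| $\ell\ge4k\log_2(1/\varepsilon)$ | all | $\Theta(k/\varepsilon)$ |

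Section II discusses earlier work, and Section III states the problem. Section IV gives the mechanism and its sensitivity analysis, and Section V makes it efficient. Section VI states the privacy and optimality theorems. Section VII concludes, and the Appendix contains the proofs.

## II. RELATED WORK

DPLP [1] bounds the number of training subgraphs that contain a given link. That bound covers arbitrary clipped gradients and negative samples. We study a narrower task on the same subgraphs, and we determine the error of the best possible mechanism for it.

Work on private distances has largely kept the topology public and protected only edge weights, because a single link can change distances drastically [15]. Multiplicative stretch has been studied in that model [16]. Here the topology is private.

For general statistics, the strongest guarantees we know use inverse sensitivity [7] or down sensitivity [8], [9]. Applied to any single $N_j$ with $2\le j<n$, they have worst-case error $\Omega(n)$, as every mechanism must by Theorem 4. Our outer procedure is a one-sided form of Durfee's mechanism [10], which runs the sparse vector technique on interleaving bounds. Similar sequences appear in [11]. Relaxing inverse sensitivity by pseudo-expectations follows [12], [13], and our lift is of Lovász–Schrijver type [14]. What is new is the comparison between two hop counts, and a relaxation that certifies it.

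Girth arguments are classical for spanners [17]. Parter and Yogev [18], the closest combinatorial work, use them to cover a graph by short cycles with little overlap, losing polylogarithmic factors in length. The node sampling and the blow-up in our Theorem 5 are borrowed from fault-tolerant spanners [19], [20]. To our knowledge, neither the threshold nor the identification of this minimax error with a Turán number has appeared before.

## III. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notations

Graphs are simple and undirected, on a public set $V$ of $n$ nodes. Throughout, $2\le k\le\ell$ and $0<\varepsilon\le1/2$. We write
$$\tau=\lfloor1/\varepsilon\rfloor,\qquad g=\Big\lfloor\frac{\ell+1}{k-1}\Big\rfloor,\qquad h=\lceil\ell/2\rceil,\qquad\alpha=k-h .$$
Constants in asymptotic notation depend only on the subscripts shown.

Let $\mathrm{ex}_g(t)$ be the maximum number of links in a $t$-node graph with no cycle of length at most $g$. We use the following standard facts [21].

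- $\mathrm{ex}_g(t)=O(t^{1+1/\lfloor g/2\rfloor})$, and this is tight when $\lfloor g/2\rfloor\in\{1,2,3,5\}$.
- $\mathrm{ex}_g(t)\ge t-1$, and $\mathrm{ex}_g(t)/t\to\infty$ for fixed $g$.
- $\mathrm{ex}_g(it)\le2i^2\,\mathrm{ex}_g(t)$ for integers $i\ge1$ and $t\ge2$, by averaging over $t$-node subsets.

### B. Path Subgraphs and Coverage

**Definition 1 (Coverage).** *A link is $k$-covered if its $k$-hop path subgraph is nonempty, that is, if it lies on a cycle of length at most $k+1$. The number of such links in $G$ is $N_k(G)$. A link is* exposed *if it is not $\ell$-covered.*

Let $\lambda_G(f;a,b)$ be the minimum length of an $a$–$b$ walk that traverses the link $f$ exactly once. Breadth-first search in $G-f$ computes it. Let $\kappa_p(G)$ be the maximum, over $a,b\in V$, of the number of exposed links $f$ with $\lambda_G(f;a,b)\le p$.

### C. Link-level Differential Privacy

Two graphs are *neighboring* if they differ in one link. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-link DP if
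$$\Pr[\mathcal M(G)\in Z]\le\exp(\varepsilon)\Pr[\mathcal M(G')\in Z]+\delta$$
for all neighboring $G,G'$ and all events $Z$. We omit $\delta$ when it is zero.

We use AboveThreshold [22, Theorem 3.23], with signs reversed. Let $r_1,r_2,\dots$ be queries of sensitivity one, let $A$ be public, and draw $\nu\sim\mathrm{Lap}(2/\varepsilon)$ and $\xi_j\sim\mathrm{Lap}(4/\varepsilon)$ independently. Then releasing the first $j$ with $r_j+\xi_j\le A+\nu$ is $\varepsilon$-DP. The variable $\nu-\xi_j$ is symmetric, and a union bound gives
$$\Pr[\nu-\xi_j\ge z]\le\exp(-\varepsilon z/8)\qquad(z\ge0).\tag{1}$$

### D. Problem Formulation

The *error* of an estimate on $G$ is its distance from $[N_k(G),N_\ell(G)]$. We study
$$R_{k,\ell}=\inf_{\mathcal M}\ \max_G\ \mathbb E\big[\operatorname{dist}\big(\mathcal M(G),[N_k(G),N_\ell(G)]\big)\big],$$
where $\mathcal M$ ranges over $\varepsilon$-link DP mechanisms. We write $R^\theta_{k,\ell}$ when the maximum is restricted to graphs of maximum degree at most $\theta$. Taking $\ell=k$ gives ordinary estimation of $N_k$.

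## IV. DIFFERENTIALLY PRIVATE COVERAGE

### A. Overview

For a candidate value $L$, the mechanism asks how many links would have to be added before $N_k$ reaches $L$. It scans the candidates downward and stops when the noisy answer is small. The sensitivity analysis shows that a few added links cannot push $N_k$ far above the present $N_\ell$. No projection is used.

### B. Implementation

*1) Envelopes:* The scan needs only an upper bound on what added links can achieve.

**Definition 2 (Envelope).** *Functions $U_1,U_2,\dots$ on graphs form an envelope if $U_1\ge N_k$, $U_t\ge t$, and $U_t(G')\le U_{t+1}(G)$ for all neighboring $G,G'$. The associated score is*
$$r_G(L)=\min\{t:U_t(G)\ge L\}-1 .$$

The *exact envelope* is $U_t(G)=t+\max_{|F|\le t}N_k(G+F)$, where $F$ is a set of added links. It is an envelope because adding a link never decreases $N_k$.

*2) Private Scan:* Algorithm 1 takes an envelope and a public step size $B\ge1$.

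---

**Algorithm 1: PRIVATE-COVERAGE**

**Data:** Graph $G$; envelope $(U_t)$; step $B$; budget $\varepsilon$.
**Result:** An estimate of coverage.

1. Draw $\nu\sim\mathrm{Lap}(2/\varepsilon)$.
2. **For** $j=\lfloor n^2/B\rfloor$ down to $1$: draw $\xi_j\sim\mathrm{Lap}(4/\varepsilon)$, and **return** $jB$ if $r_G(jB)+\xi_j\le\nu$.
3. **Return** $0$.

---

*3) Sensitivity Analysis:* DPLP counts the subgraphs that contain a link. We count only the coverage that is lost for want of a substitute path.

**Definition 3 (Dependency Level with Slack).**
$$M_{k,\ell}(t)=\sup_{H,\ |F|\le t}\big(N_k(H+F)-N_\ell(H)\big),$$
*where $H$ ranges over graphs of all sizes. We write $M^\theta_{k,\ell}(t)$ when $H+F$ must have maximum degree at most $\theta$.*

**Lemma 1.** *The following hold in every graph.*

1. *$\kappa_p\le p$ for $p\le h$.*
2. *If the maximum degree is at most $\theta$, then $\kappa_p\le p^3\theta^{p-h}$ for $p\ge h$.*
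3. *Let $\ell\ge2k-1$ and $T\subseteq V$. At most $(k-1)\,\mathrm{ex}_g(|T|)$ exposed links lie on paths of length at most $k-1$ with both ends in $T$.*

*Proof.* See Appendix A. □

**Theorem 1.** *(a) If $\ell\ge2k-1$, then*
$$(k-1)\,\mathrm{ex}_g(t)\le M_{k,\ell}(t)\le(k-1)\,\mathrm{ex}_g(2t)+(k+1)t .$$
*(b) If $\ell\le2k-2$, then $M_{k,\ell}(1)=\infty$. For $\theta\ge2$ and $1\le t\le\theta$, we have $M^\theta_{k,\ell}(t)=\Theta_k(t\theta^\alpha)$.*

*Proof.* See Appendix B. □

**Remark.** *Calibrating noise to global sensitivity cannot exploit part (a) fully. If a statistic had sensitivity $\Delta$ and error at most $A$ on graphs of all sizes, then $M_{k,\ell}(t)\le\Delta t+2A$ for all $t$. This contradicts the superlinear growth of $\mathrm{ex}_g$.*

## V. PRIVATE COVERAGE WITH A SEMIDEFINITE ENVELOPE

The exact envelope searches over all sets of $t$ added links. We replace this search by a convex program.

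### A. Semidefinite Envelope

Call $(f,a,b)$ a *triple* of $G$ if $\lambda_G(f;a,b)\le k$. It is *long* if equality holds and *short* otherwise. We use four kinds of nonnegative variables, with these intended meanings.

- $x_a$, for $a\in V$: the node $a$ is an end of an added link.
- $w_{ab}$, for $(a,b)\in V^2$: the link $ab$ is added.
- $z_f$, for each $k$-covered link $f$: the link is covered already.
- $y_{fab}$, for each triple: added links close an $a$–$b$ walk through $f$.

Variables that do not exist are read as zero. Let $Q_t(G)$ be the polytope defined by nonnegativity and
$$x_a\le1,\qquad\sum_ax_a\le2t,\qquad\sum_{a,b}w_{ab}\le t,\tag{2}$$
$$z_f+\sum_{a,b}y_{fab}\le1\quad\text{for all }f,\tag{3}$$
$$\sum_ay_{fab}\le x_b\quad\text{for all }f,b,\tag{4}$$
$$y_{fab}\le w_{ab}\quad\text{for all long triples}.\tag{5}$$

A *pseudo-expectation* on $Q_t(G)$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most two that satisfies three conditions:

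- $\tilde{\mathbb E}[1]=1$.
- $\tilde{\mathbb E}[\phi^2]\ge0$ for all affine $\phi$.
- $\tilde{\mathbb E}[\phi\psi]\ge0$ for all affine $\phi,\psi$ that are nonnegative on $Q_t(G)$.

Define
$$\mathrm{OPT}_t(G)=\max_{\tilde{\mathbb E}}\ \tilde{\mathbb E}\Big[\sum_fz_f+\sum_{f,a,b}(2x_a-1)\,y_{fab}\Big].\tag{6}$$
Let $\tilde U_t(G)$ be $2t$ plus a deterministically computed number in $[\mathrm{OPT}_t(G),\mathrm{OPT}_t(G)+1]$. This definition involves neither $\ell$ nor $\theta$.

**Theorem 2.** *The functions $\tilde U_t$ form an envelope. For every $G$ and $\ell\ge k$,*
$$\tilde U_t(G)-N_\ell(G)\le(\kappa_k+3)\,t+4\kappa_{k-1}t^2 .$$
*The left side is at most $5kt^2$ if $\ell\ge2k-1$, and at most $15kt^{3/2}$ if $\ell\ge4k-5$.*

*Proof.* See Appendix C. □

### B. Parameter Selection

Suppose an analyst wants the smallest hop count that covers $L$ links, for a public $L\ge1$. Call it $k^*$, and assume that it exists.

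**Corollary 1.** *For $0<\beta<1$, a polynomial-time $\varepsilon$-link DP algorithm returns $\hat k$ such that, with probability at least $1-\beta$,*
$$\hat k\le2k^*-1\qquad\text{and}\qquad N_{\hat k}(G)\ge L-O\big(k^*\varepsilon^{-2}\log^2(k^*/\beta)\big).$$
*No $\varepsilon$-link DP algorithm guarantees both $\hat k\le2k^*-2$ and $N_{\hat k}(G)>0$ with probability $2/3$, however large $L$ is.*

*Proof.* See Appendix D. □

## VI. THEORETIC ANALYSES

### A. Privacy Analysis

**Theorem 3.** *For any envelope, $r_G(L)$ has sensitivity one and Algorithm 1 is $\varepsilon$-link DP.*

*Proof.* For neighboring graphs, $U_t(G')\ge L$ implies $U_{t+1}(G)\ge L$. Hence $r_G(L)\le r_{G'}(L)+1$, and symmetrically. Algorithm 1 is therefore an instance of AboveThreshold. □

### B. Utility Analysis

**Theorem 4 (Minimax Error).** *Let $n$ be large enough in terms of the other parameters.*

*(a) If $\ell\ge2k-1$, then*
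$$R_{k,\ell}=\Theta\big(k\cdot\mathrm{ex}_g(\tau)\big).$$

*(b) If $\ell\le2k-2$, then $R_{k,\ell}=\Omega(n)$, and for $\theta\ge\tau$,*
$$R^\theta_{k,\ell}=\Theta_k\big(\tau\,\theta^{k-\lceil\ell/2\rceil}\big).$$

*Algorithm 1 attains the upper bounds for every $n$. The semidefinite envelope suffices in (b), and in (a) when $\ell\le6k-8$. The lower bounds also hold for $(\varepsilon,\delta)$-link DP with $\delta\le\varepsilon/10$.*

*Proof.* See Appendix E. □

Thus every two extra hops remove one factor of $\theta$, until none is left. Past that point, further hops improve the dependence on $\varepsilon$. Erdős's girth conjecture states that $\mathrm{ex}_{2s}(t)=\Theta_s(t^{1+1/s})$. For each $s\ge2$, it is equivalent to the statement that $R_{2,2s-1}=\Theta_s(\varepsilon^{-1-1/s})$ on large graphs.

Link predictors often ask for several supporting paths. Let $N^c_k(G)$ count the links $uv$ that have $c$ internally disjoint $u$–$v$ paths of length at most $k$ in $G-uv$. In particular, $N^c_2$ counts the links with Common Neighbors score at least $c$. Define $R^{(c)}_{k,\ell}$ as before, using the interval $[N^c_k,N^c_\ell]$.

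**Theorem 5.** *For large enough $n$, the error $R^{(c)}_{k,\ell}$ is $\Omega(n/c)$ if $\ell\le2k-2$, and $\Theta_{k,\ell,c}(\mathrm{ex}_g(\tau))$ if $\ell\ge2k-1$. With absolute constants,*
$$R^{(c)}_{2,3}=\Theta\big(c/\varepsilon+\sqrt c/\varepsilon^{3/2}\big).$$

*Proof.* See Appendix F. □

### C. Time Complexity Analysis

**Exact envelope.** The test in Algorithm 1 needs $U_t$ only for $t\le1+\nu-\xi_j$. By (1), enumeration takes time $n^{O(\varepsilon^{-1}\log n)}$ with probability at least $1-1/n$.

**Semidefinite envelope.** Only $t\le n^2$ is needed. By Farkas' lemma, it suffices to impose $\tilde{\mathbb E}[\phi\psi]\ge0$ when each factor is $1$ or the slack of a defining inequality. So (6) is a semidefinite program of size polynomial in $n$, uniformly in $k$, and its feasible moments are bounded by $t^2$.

The point $x_a=1/(2n)$, $w_{ab}=1/(2n^2)$, $y_{fab}=z_f=1/(4n^2)$ has inverse-polynomial slack in every inequality. The moments of the uniform distribution on a small cube around it are therefore the center of a feasible ball of inverse-polynomial radius. Hence the ellipsoid method [23] computes $\tilde U_t$ deterministically in polynomial time.

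## VII. CONCLUSION

For coverage, the exponential dependency of path subgraphs is the price of fixing the hop count to within a factor smaller than two. With $2k-1$ hops, the private error depends on neither the size nor the degrees of the graph, and its order is a Turán number.

Our guarantees are worst-case statements about statistics of observed links, and they are most informative when $N_\ell-N_k$ is small. Two questions remain open. One is whether polynomial time can beat $\varepsilon^{-3/2}$ for fixed $k$ and $\ell$. The other is whether hop slack gives a comparable saving in the private training of GNNs.

## VIII. APPENDIX

### A. Proof of Lemma 1

We use one parity fact.

$(*)$ *A closed walk of length at most $\ell+1$ traverses each exposed link an even number of times.*

Indeed, the links traversed an odd number of times form a subgraph with even degrees and at most $\ell+1$ links. It decomposes into cycles of length at most $\ell+1$, so none of its links is exposed.

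*Part 1.* Fix one $a$–$b$ walk $W$ of length at most $p\le h$. Any other such walk $W'$ forms with $W$ a closed walk of length at most $2h\le\ell+1$. By $(*)$, every exposed link used exactly once by $W'$ lies on $W$. Hence $\kappa_p\le p$.

*Part 2.* Take an $a$–$b$ walk of length at most $p$ that uses $f$ once. Trimming at most $p-h$ steps in total from its two ends leaves a walk of length at most $h$ through $f$. The number of possible pairs of new ends is at most
$$\sum_{i+j\le p-h}\theta^{i+j}\le p^2\theta^{p-h}.$$
By Part 1, each pair accounts for at most $h\le p$ exposed links.

*Part 3.* For each pair of distinct nodes of $T$ at distance at most $k-1$, fix a shortest path between them. By the proof of Part 1, these paths contain all the links to be counted. Choose an inclusion-minimal set $\Gamma$ of pairs whose paths still contain all those links. By minimality, each chosen path has an exposed link that lies on no other chosen path.

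View $\Gamma$ as a graph on $T$, and suppose it has a cycle of length at most $g$. Concatenating the corresponding paths gives a closed walk of length at most $g(k-1)\le\ell+1$. This walk uses some exposed link exactly once, contradicting $(*)$. So $|\Gamma|\le\mathrm{ex}_g(|T|)$, and each chosen path has at most $k-1$ links. □

### B. Proof of Theorem 1

*Upper bounds.* Let $T$ be the set of ends of links in $F$, so $|T|\le2t$. Suppose $f$ is exposed in $H$ and lies on a cycle of length at most $k+1$ in $H+F$. The cycle must meet $F$. Let $W_f$ be its maximal $F$-free subpath containing $f$. There are two cases.

- *Type 1:* the cycle has exactly one link $ab\in F$. Then $W_f$ is an $a$–$b$ path of length at most $k$.
- *Type 2:* the cycle has at least two links in $F$. Then $W_f$ has length at most $k-1$ and both ends in $T$.

At most $\kappa_k(H)\,t$ links have type 1, and $F$ itself adds at most $t$ links. Parts 1 and 3 of Lemma 1 give the upper bound in (a).

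In (b) we have $h\le k-1$. Part 2 bounds the total by
$$t+\kappa_kt+2\kappa_{k-1}t^2=O_k(t\theta^\alpha+t^2\theta^{\alpha-1}),$$
which is $O_k(t\theta^\alpha)$ for $t\le\theta$.

*Lower bound in (a).* Take an extremal graph for $\mathrm{ex}_g(t)$, and replace each link by a path of length $k-1$. Every cycle of the resulting graph $H$ has length at least $(g+1)(k-1)>\ell+1$, so $N_\ell(H)=0$.

Add an isolated node, and let $F$ join it to the $t$ original nodes. Every link of $H$ lies on a $(k+1)$-cycle of $H+F$. Hence $N_k(H+F)\ge(k-1)\,\mathrm{ex}_g(t)$.

*Lower bound in (b), unrestricted degrees.* Let $H$ consist of $\lfloor(n-2)/(k-1)\rfloor$ internally disjoint $s$–$q$ paths of length $k$, where $n\ge k+1$. Its cycles have length $2k>\ell+1$. Therefore
$$N_\ell(H)=0,\qquad N_k(H+sq)=|E(H)|+1\ge n/2.\tag{7}$$

*Lower bound in (b), bounded degrees.* Here $1\le\alpha\le k/2$. Put $d=\theta-1$, $D=d^\alpha$ and $m=k-2\alpha$. Take two complete $d$-ary trees of depth $\alpha$, rooted at $s$ and $q$.

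While possible, choose an unused leaf in each tree such that their current distance exceeds $k$, and join them by a new path of length $m$. If $m=0$, identify the two leaves. Call each such join a *connector*. Every new cycle has length greater than $k+m=2h$. The graph is layered from $s$ to $q$ and hence bipartite, so every cycle has length at least $2h+2>\ell+1$.

Suppose $j$ connectors are present, and consider a path of length at most $k$ between unused leaves of opposite trees. It alternates between leaf-to-leaf tree paths, of lengths $2\eta_1,2\eta_2,\dots$ with each $\eta_i\ge1$, and connectors. It uses at least one connector, so $\sum_i\eta_i\le\alpha$.

There are fewer than $2^\alpha$ such sequences $(\eta_i)$, and $j$ choices for the first connector. Given these, there are at most $\prod_id^{\eta_i}\le D$ paths. So at most $j2^\alpha D$ pairs of unused leaves are within distance $k$. If $j\le D/2^{\alpha+2}$, this number is at most $D^2/4<(D-j)^2$, and the process continues.

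The final graph $H$ thus has more than $D/2^{\alpha+2}=\Omega_k(\theta^\alpha)$ connectors, and $N_\ell(H)=0$. In $H+sq$, whose degrees are at most $\theta$, the tree link at each used leaf lies on a $(k+1)$-cycle. Taking $t$ disjoint copies completes the proof. □

### C. Proof of Theorem 2

Evaluation at the point with all $z_f=1$ and all other variables zero gives $\mathrm{OPT}_t\ge N_k$. Hence $\tilde U_1\ge N_k$ and $\tilde U_t\ge t$.

*Interleaving.* An affine map from one polytope into another carries pseudo-expectations to pseudo-expectations, by substitution. Let $e=sq$ be a link absent from $G$.

Setting the new variables to zero maps $Q_t(G)$ into $Q_{t+1}(G+e)$. Constraint (5) holds because a long triple of $G+e$ is either long in $G$ or not a triple of $G$. The objective is unchanged, so $\mathrm{OPT}_t(G)\le\mathrm{OPT}_{t+1}(G+e)$.

For the other direction, we map $Q_t(G+e)$ into $Q_{t+1}(G)$. Set $x_s$ and $x_q$ to $1$, increase $w_{sq}$ by $1$, and keep the other $x$ and $w$ variables. Drop the $y$ and $z$ variables with $f=e$. Send each remaining one to a destination as follows.

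- If $\lambda_G(f;a,b)=\lambda_{G+e}(f;a,b)$, send $y_{fab}$ to $y_{fab}$.
- Otherwise, a shortest witnessing walk in $G+e$ uses $e$. Its maximal $e$-free subwalk through $f$ runs from some $a'\in\{a,s,q\}$ to some $b'\in\{b,s,q\}$ and has length at most $k-1$. Send $y_{fab}$ to $y_{fa'b'}$, whose triple is short in $G$.
- If $f$ is $k$-covered in $G$, send $z_f$ to $z_f$. Otherwise its covering cycle passes through $e$, and we send $z_f$ to $y_{fsq}$.

Each new $y$ or $z$ variable is the sum of the variables sent to it.

Constraint (2) holds with $t+1$, and the sums in (3) are preserved. Constraint (4) follows from (3) when $b\in\{s,q\}$. For any other $b$, its left side collects only old variables with the same $f$ and $b$. Finally, a long triple of $G$ can receive only two variables: its own, in which case it was long in $G+e$, and $z_f\le1$, in which case $(a,b)=(s,q)$. So (5) holds.

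After substitution in (6), the coefficient of each retained $y$ or $z$ variable is either unchanged or equal to $1$. Since $\tilde{\mathbb E}[(1-x_a)y_{fab}]\ge0$, no retained term decreases. The dropped terms total at most $1$ by (3). Thus
$$\mathrm{OPT}_t(G+e)\le\mathrm{OPT}_{t+1}(G)+1 .$$
The term $2t$ in $\tilde U_t$ absorbs this loss and the approximation error. So $(\tilde U_t)$ is an envelope.

*The quadratic bound.* Each $\ell$-covered link contributes at most $1$ to (6), by (3). Exposed links have no $z$ variable. By (5) and (2), their long triples contribute at most $\kappa_kt$. For a short triple, (2) and (4) give
$$\tilde{\mathbb E}[(2x_a-1)y_{fab}]\le\tilde{\mathbb E}[x_ay_{fab}]\le\tilde{\mathbb E}[x_ax_b].$$
Moreover, $\sum_{a,b}\tilde{\mathbb E}[x_ax_b]\le4t^2$. So the short triples of exposed links contribute at most $4\kappa_{k-1}t^2$.

Adding $2t+1\le3t$ proves the first bound. For $\ell\ge2k-1$, Lemma 1 makes it at most $5kt^2$.

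*The bound for $\ell\ge4k-5$.* We carry out the classical count of two-link paths in graphs without 4-cycles [21] inside the relaxation.

Let $\mathcal S$ be the set of short triples of exposed links. Fix a witnessing walk $W_{fab}$ of length at most $k-1$ for each. Put
$$Y_a=\sum_{f,b:\,(f,a,b)\in\mathcal S}y_{fab},\qquad S=\sum_a\tilde{\mathbb E}[Y_a].$$
Expand $\sum_a\tilde{\mathbb E}[Y_a^2]$ into the nonnegative terms $\tilde{\mathbb E}[y_{fab}\,y_{f'ab'}]$. Call a term *degenerate* if $f'$ lies on $W_{fab}$ or $f$ lies on $W_{f'ab'}$.

For fixed $(f,a,b)$ and $f'$, constraint (3) gives
$$\sum_{b'}\tilde{\mathbb E}[y_{fab}\,y_{f'ab'}]\le\tilde{\mathbb E}[y_{fab}].$$
Each walk has fewer than $k$ links, so by symmetry the degenerate terms total at most $2kS$.

In a nondegenerate term, the two walks join at $a$ to form a $b$–$b'$ walk. This walk uses each of $f,f'$ exactly once and has length at most $2k-2\le h$. By Lemma 1, at most $4k^2$ pairs $(f,f')$ occur for a fixed $(b,b')$. For each of them, (4) gives
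$$\sum_a\tilde{\mathbb E}[y_{fab}\,y_{f'ab'}]\le\tilde{\mathbb E}\Big[\Big(\sum_ay_{fab}\Big)\Big(\sum_ay_{f'ab'}\Big)\Big]\le\tilde{\mathbb E}[x_bx_{b'}].$$
Consequently,
$$\sum_a\tilde{\mathbb E}[Y_a^2]\le2kS+16k^2t^2 .$$

Let $\gamma=2k\sqrt t$. We have $\tilde{\mathbb E}[(\gamma x_a-Y_a)^2]\ge0$ and $\sum_a\tilde{\mathbb E}[x_a^2]\le2t$. Hence
$$\sum_a\tilde{\mathbb E}[(2x_a-1)Y_a]\le2\gamma t+\frac{2kS+16k^2t^2}{\gamma}-S\le12kt^{3/2}.$$
Adding $kt+3t$ gives at most $15kt^{3/2}$. □

### D. Proof of Corollary 1

Let $r^{(k)}$ be the score of $L$ under the semidefinite envelope for $k$ hops. Run AboveThreshold on $r^{(2)},\dots,r^{(n)}$ with $A=(8/\varepsilon)\ln(2/\beta)$. Return $2k-1$ if it stops at $k$, and return $n$ if it never stops. Privacy follows from Theorem 3.

Since $r^{(k^*)}=0$, inequality (1) shows that the scan stops at some $k\le k^*$, except with probability $\beta/2$. Also, $\nu-\xi_k\le(8/\varepsilon)\ln(2k^*/\beta)$ for all $k\le k^*$, except with probability $\beta/2$. When both events hold, the stopping index satisfies
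$$t:=r^{(k)}+1\le1+(16/\varepsilon)\ln(2k^*/\beta).$$
Theorem 2 then gives $L\le\tilde U_t(G)\le N_{2k-1}(G)+5kt^2$.

For the lower bound, take $H$ from (7) with at least two paths and at least $L$ links. On $H+sq$ we have $k^*=k$, so the event $\hat k\le2k-2$ must have probability at least $2/3$. On $H$, that event implies $N_{\hat k}=0$, so it must have probability at most $1/3$. This contradicts $\exp(\varepsilon)<2$. □

### E. Proof of Theorem 4

*Accuracy of the scan.* We claim that Algorithm 1 has expected error $O(B)$ on every graph $G$ satisfying
$$U_t(G)\le N_\ell(G)+i^2B\qquad\text{for all integers }i\ge1\text{ and }t\le i\tau.\tag{8}$$

For each integer $p\ge0$, at most one candidate $L$ has $L-N_\ell(G)\in(pB,(p+1)B]$. By (8), its score is at least $\lfloor\sqrt p\rfloor\tau$. Since $\varepsilon\tau\ge1/2$, inequality (1) bounds the expected excess over $N_\ell(G)$ by
$$B\sum_{p\ge0}(p+1)\exp\big(-\lfloor\sqrt p\rfloor/16\big)=O(B).$$

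Every candidate $L\le N_k(G)$ has score zero. Given $\nu$, each such candidate that is reached stops the scan independently, with probability at least $\frac12\exp(-\varepsilon|\nu|/4)$. So the expected deficit below $N_k(G)$ is at most
$$2B\,\mathbb E\big[\exp(\varepsilon|\nu|/4)\big]=4B .$$
This proves the claim.

*Upper bounds.* In (a), use the exact envelope. For $t\le i\tau$, Theorem 1 and the facts in Section III-A give
$$U_t-N_\ell\le(k+2)i\tau+8(k-1)i^2\,\mathrm{ex}_g(\tau)\le10ki^2\,\mathrm{ex}_g(\tau).$$
So (8) holds with $B=10k\,\mathrm{ex}_g(\tau)$.

If $\ell\le6k-8$, then $g\le5$, and we can use Theorem 2 instead. Take $B=5k\tau^2$ for $g\in\{2,3\}$ and $B=15k\tau^{3/2}$ for $g\in\{4,5\}$. Both are $O(k\,\mathrm{ex}_g(\tau))$.

In (b), Theorem 2 and Lemma 1 give $\tilde U_t-N_\ell=O_k(t\theta^\alpha+t^2\theta^{\alpha-1})$. Since $\tau\le\theta$, condition (8) holds with $B=O_k(\tau\theta^\alpha)$.

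*Lower bounds.* Suppose $|F|\le\tau$ and $\Delta=N_k(H+F)-N_\ell(H)>0$. Let $Z$ be the event that the output is at least $N_\ell(H)+\Delta/2$. Applying the privacy inequality $|F|$ times gives
$$\Pr\nolimits_{H+F}[Z]\le\exp(1)\big(\Pr\nolimits_H[Z]+1/10\big).$$
So either $\Pr_H[Z]\ge1/6$ or $\Pr_{H+F}[Z]\le5/6$. In either case, the expected error on one of the two graphs is at least $\Delta/12$. Apply this to (7) and to the other two constructions of Appendix B with $t=\tau$, padded with isolated nodes. □

### F. Proof of Theorem 5

Adding a link never decreases $N^c_k$. So the exact envelope and both arguments of Appendix E apply unchanged. It remains to estimate
$$M^{(c)}(t)=\sup_{H,\ |F|\le t}\big(N^c_k(H+F)-N^c_\ell(H)\big).$$

*Upper bound for $\ell\ge2k-1$.* Let $f=uv\in E(H)$ be counted by $N^c_k(H+F)$ but not by $N^c_\ell(H)$. Start with its $c$ paths in $H+F$. One at a time, try to replace each path that meets $F$ by a $u$–$v$ path of length at most $\ell$ in $H-f$. The replacement must avoid the interior nodes of the other $c-1$ current paths.

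Some attempt must fail, say for the original path $P$. Let $X_f$ be the set of nodes that had to be avoided in that attempt. Then $|X_f|<c\ell$, the set $X_f$ is disjoint from $P$, and $f$ is exposed in $H-X_f$. The cycle $P+f$ gives $f$ a type and a path $W_f$, as in Appendix B. Let $L_1$ and $L_2$ be the numbers of such links of each type.

Keep each node independently with probability $\pi=1/(c\ell)$. Let $H'$ be the induced subgraph of $H$, and let $T'$ be the set of kept ends of links in $F$. If all of $W_f$ is kept and none of $X_f$ is, then $f$ is exposed in $H'$ and $W_f\subseteq H'$.

Since $(1-\pi)^{c\ell-1}\ge1/3$, this happens with probability at least $\pi^{k+1}/3$ for type 1 and at least $\pi^k/3$ for type 2. Each link of $F$ keeps both ends with probability $\pi^2$. Applying Lemma 1 in $H'$ and taking expectations gives
$$L_1\pi^{k+1}/3\le k\pi^2t,\qquad L_2\pi^k/3\le(k-1)\,\mathbb E[\mathrm{ex}_g(|T'|)].$$
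Therefore $M^{(c)}(t)\le t+L_1+L_2=O_{k,\ell,c}(\mathrm{ex}_g(2t))$.

For $(k,\ell)=(2,3)$ we have $g=4$. Put $\mu=2\pi t$. By Cauchy–Schwarz,
$$\mathbb E\big[|T'|^{3/2}\big]\le\sqrt{\mu(\mu^2+\mu)}\le\mu^{3/2}+\mu .$$
Hence $M^{(c)}(t)=O(ct+\sqrt c\,t^{3/2})$. In both cases (8) holds with a step $B$ of the claimed order.

*Lower bound for general $k,\ell$.* Let $c\ge2$, and take a graph $H$ from Appendix B, so that $N_\ell(H)=0$. Give each link of $H$ its own $c-1$ new common neighbors, each of degree two.

A path of length at most $\ell$ between the ends of an old link, avoiding that link, must use one of its own $c-1$ new nodes. Otherwise it would shorten to such a path in $H$. A new link has an end of degree two, so it cannot have two disjoint paths. Thus $N^c_\ell=0$.

After adding $F$, every old link that was $k$-covered in $H+F$ has $c$ disjoint paths of length at most $k$. The gaps of Appendix B therefore persist, up to constant factors. In (7) the number of nodes grows by a factor $O(c)$, which gives $\Omega(n/c)$.

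*Lower bound for $(k,\ell)=(2,3)$.* Every link of $K_{c+2}$ has $c$ common neighbors. After one link is removed, the $2c$ links adjacent to it have at most $c-1$ disjoint paths each. Taking $t$ copies gives $M^{(c)}(t)\ge ct$.

Let $b=\lceil c/2\rceil$. If $t<2b$, then $\sqrt c\,t^{3/2}=O(ct)$ and we are done. Otherwise, take an extremal graph for $\mathrm{ex}_4(\lfloor t/b\rfloor)$. Replace each node by a clique of size $b$, and each link by a complete bipartite graph of *cross links*. If $c$ is even, also give each cross link one new common neighbor of degree two. Call the result $H$.

Each cross link has exactly $c-1$ common neighbors. These nodes meet every path of length two or three between its ends, because any other such path would project to a triangle or a 4-cycle of the base graph. Links at the new nodes cannot have $c$ disjoint paths either. So only links inside cliques can be counted, and $N^c_3(H)\le tb/2$.

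Finally, add an isolated node and let $F$ join it to all clique nodes, so that $|F|\le t$. Every cross link now has $c$ common neighbors. Hence
$$M^{(c)}(t)\ge b^2\,\mathrm{ex}_4(\lfloor t/b\rfloor)-tb/2 .$$
The first term is $\Omega(\sqrt c\,t^{3/2})$. Together with $M^{(c)}(t)\ge ct$, this gives $M^{(c)}(t)=\Omega(ct+\sqrt c\,t^{3/2})$. □
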